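# The Northwest corner rule and twisted cyclic Monge matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

For which $m\times n$ cost matrices can *every* instance of the transportation problem be permuted so that the Northwest corner rule solves it, if the permutation may depend on the supplies and demands? And how quickly can that permutation be found?

We study both questions for matrices without a $2\times2$ sum submatrix. Among these, the matrices in question are exactly the permuted *twisted cyclic Monge matrices*. Their rows and columns can be placed on two circles, once and for all, so that a good permutation always arises by reversing certain arcs and then cutting the circles. The reversals are dictated by fewer than $2(m+n)$ comparisons of supply with demand. A polynomial list of permutations serves all instances, and after polynomial preprocessing every instance is solved with $O((m+n)\log(m+n))$ operations. For generic cost arrays of dimension at least three, only the permuted Monge arrays have the corresponding property.

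**Keywords:** Transportation problem; Northwest corner rule; Monge matrix; caterpillar; well-solvable special case.

## 1 Introduction

An instance $(C,a,b)$ of the transportation problem consists of an $m\times n$ cost matrix $C=(c_{s,t})$, a supply $a_s>0$ for every row $s$, and a demand $b_t>0$ for every column $t$. Total supply equals total demand, and the task is

$$\min\ \sum_{s,t}c_{s,t}\,x_{s,t}\qquad\text{s.t.}\qquad \sum_t x_{s,t}=a_s,\qquad \sum_s x_{s,t}=b_t,\qquad x\ge0 .$$

The *Northwest corner rule* ships as much as possible from the first row to the first column, deletes whatever is exhausted, and repeats. Hoffman [10] proved that the rule is optimal for all supplies and demands if and only if $C$ is a *Monge matrix*, that is, $c_{s,t}+c_{s',t'}\le c_{s,t'}+c_{s',t}$ whenever $s<s'$ and $t<t'$. The survey by Burkard, Klinz & Rudolf [4] describes the theory that grew out of this result.

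Klinz & Woeginger [12] asked when the rule becomes optimal after the rows and columns have been suitably permuted. They showed that for a single instance the existence of such a *good permutation* is NP-complete. Their smallest instance without a good permutation rests on the following pattern.

**Example 1.1** *An* obstruction *consists of rows $s_1,s_2,s_3$ and columns $t_0,t_1,t_2,t_3$ with*

$$c_{s_i,t_i}+c_{s_j,t_0}<c_{s_j,t_i}+c_{s_i,t_0}\qquad\text{for all distinct } i,j\in\{1,2,3\},\tag{1}$$

*or of the same configuration in the transposed matrix. The left matrix in Figure 1 is the one used in [12].*

$$\begin{pmatrix}0&1&1&0\\1&0&1&0\\1&1&0&0\end{pmatrix}\qquad\qquad\begin{pmatrix}3&1&4&9\\1&0&1&4\\4&1&0&1\\9&4&1&0\end{pmatrix}$$

Figure 1: An obstruction, and a universal matrix with a twist.

Hoffman's theorem concerns all instances with a given cost matrix. We take the question of [12] to that setting.

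> **Problem:** UNIVERSAL MATRIX
>
> **Instance:** A cost matrix $C$.
>
> **Question:** Does $(C,a,b)$ have a good permutation for every choice of $a$ and $b$?

If the answer is yes, we call $C$ *universal*. A matrix with at most two rows or at most two columns can be sorted into a Monge matrix, so we assume $m,n\ge3$. We call $C$ *strict* if $c_{s,t}+c_{s',t'}\ne c_{s,t'}+c_{s',t}$ for all $s\ne s'$ and $t\neq t'$. In the language of [12], no $2\times2$ submatrix is a sum matrix. Almost all matrices are strict.

Permuted Monge matrices are universal. Are there any others? In a strict $3\times3$ matrix all optimal assignments have the same parity, since assignments of different parity differ by a transposition. We call a strict matrix *cyclic Monge* if this parity is even for all its $3\times 3$ submatrices.

**Example 1.2** *Place sources and sinks on a circle, number them clockwise, and let the cost be the squared arc distance. Delon, Salomon & Sobolevski [7] show that there is always an optimal solution that preserves the cyclic order. Hence such a matrix, if strict, is cyclic Monge. The place where the circle should be cut depends on $a$ and $b$.*

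**Example 1.3** *Consider the right matrix in Figure 1. If $a_1+a_2\ge b_1+b_2$, then the row order $1,2,3,4$ with the column order $2,1,3,4$ is good. Otherwise the row order $2,1,3,4$ with the column order $1,2,3,4$ is good.*

*The odd $3\times3$ submatrices are those that contain the upper left $2\times2$ block. So the $4\times4$ table of the signs of the optimal assignments has rank two. Renumbering does not change this rank, and therefore no renumbering makes the matrix cyclic Monge.*

We will see that for strict matrices these two examples display everything that can happen. Write $a(A)$ and $b(B)$ for the total supply of a row set $A$ and the total demand of a column set $B$. A *separation* is a pair $(A,B)$ of non-empty proper subsets of the rows and of the columns such that

$$c_{s,t}+c_{s',t'}<c_{s,t'}+c_{s',t}\qquad\text{for all } s\in A,\ t\in B,\ s'\notin A,\ t'\notin B.\tag{2}$$

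An *arc* is a set of cyclically consecutive rows or columns.

**Definition 1.4** *A strict matrix is* twisted cyclic Monge *if it has a family $\mathcal F$ of separations, each consisting of two arcs, with the following property. For every $3\times3$ submatrix, the parity of its optimal assignments is the parity of the number of $(A,B)\in\mathcal F$ such that the submatrix has at most one row in $A$ and at least two columns in $B$.*

Our main result is proved in Sections 3 and 4: **a strict matrix is universal if and only if it is a permuted twisted cyclic Monge matrix.** A good permutation is then always produced by the recipe in Figure 2.

> 1. Arrange the rows and the columns on two circles, as in Definition 1.4.
> 2. For every $(A,B)\in\mathcal F$ with $a(A)<b(B)$, reverse the arcs $A$ and $B$.
> 3. Cut each circle at a suitable place.

Figure 2: How good permutations arise.

A generic matrix has $\binom{m+n-2}{m-1}$ optimal bases, and a priori a universal matrix might need exponentially many permutations to reach them all. Section 5 shows that for a strict universal matrix fewer than $2(m+n)$ separations and a fixed list of $4mn(m+n)^2$ permutations suffice. Section 6 finds the right permutation with $O((m+n)\log(m+n))$ operations per instance, after polynomial preprocessing of $C$. Section 7 shows that the problem behaves differently without strictness, a case that we leave open, and that generic arrays of higher dimension admit neither circles nor twists.

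Earlier work gives sufficient conditions. Transportation on a circle is treated by Aggarwal, Bar-Noy, Khuller, Kravets & Schieber [1] and in [7]. From [7] we take the idea of minimizing a convex function of a rotation angle. The Dyck path triangulation of Ceballos, Padrol & Sarmiento [5] consists of cyclically shifted staircases, and so comes from a cyclic Monge matrix. Monge sequences [10, 2] generalize the rule in another direction: they allow an arbitrary order of the cells, but that order must not depend on $a$ and $b$. We are not aware of an earlier converse to Hoffman's theorem for instance-dependent permutations.

## 2 Optimal trees and separations

This section collects our tools. We view the cells of $C$ as edges of the complete bipartite graph on the rows and columns.

A set $F$ of cells is *tight* if there are numbers $u_s,v_t$ with $u_s+v_t\le c_{s,t}$ for all cells and with equality on $F$. It makes no difference whether this is tested in $C$ or in a submatrix that contains $F$. By duality, a feasible solution is optimal if and only if its support is tight. In particular, a tight matching is an optimal assignment of its rows to its columns. As there are only finitely many supports, a limit of optimal solutions for varying $(a,b)$ is again optimal.

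We call $C$ *generic* if no cycle has alternating cost sum zero. A strict matrix $C$ becomes a generic matrix $\tilde C$ if we add $\eta 2^{-k}$ to its $k$th cell, where $\eta>0$ is so small that all non-zero alternating sums keep their signs. For integer costs $\eta=1$ will do. Every solution that is optimal for $\tilde C$ is optimal for $C$. The two matrices have the same obstructions, the same separations, and the same parities of $3\times3$ submatrices.

For generic $C$ the tight sets are forests, and the optimal solution is unique and continuous in $(a,b)$. A tight spanning tree is an *optimal tree*. A *wall* is a tight spanning forest with two components, neither of which is a single vertex.

The dual polyhedron, taken modulo its lineality space, is then simple. Its faces of dimension $k-1$ correspond to the tight spanning forests with $k$ components, and a face is bounded exactly if its forest has no isolated vertex. This gives the following standard facts; see [6, Section 6.2] and [8] for background.

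**Observation 2.1** *Let $C$ be generic.*

*(a) Every tight forest $F$ lies in an optimal tree. Any two optimal trees that contain $F$ are joined by a sequence of such trees in which consecutive trees share a wall.*

*(b) A wall with components $P$ and $Q$ lies in exactly two optimal trees. One of them joins a row of $P$ to a column of $Q$, and the other joins a row of $Q$ to a column of $P$.*

*(c) Let $F$ be a tight spanning forest with three components and no isolated vertex. Then the optimal trees and the walls that contain $F$ are the vertices and the sides of a polygon.*

Let $T_7$ be the star $K_{1,3}$ with every edge subdivided once. A *caterpillar* is a tree that does not contain $T_7$. A spanning tree is a caterpillar if and only if its cells form a monotone staircase under some numbering of the rows and columns. Hence the Northwest corner rule produces a given feasible solution under some permutation if and only if the support lies in a caterpillar; see [12, Observation 2.1].

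**Lemma 2.2** *A strict matrix is universal if and only if it has no obstruction. A generic matrix is universal if and only if all its optimal trees are caterpillars.*

*Proof.* For a strict matrix, (1) says precisely that the copy of $T_7$ with edges $(s_i,t_0)$ and $(s_i,t_i)$ is tight. So if there is no obstruction, then all optimal trees of $\tilde C$ are caterpillars, and $C$ is universal.

If there is an obstruction, send one unit along each of its six edges. By (1), this is the unique optimal solution for the resulting supplies and demands, some of which may be zero. For positive supplies and demands sufficiently close to these, every optimal solution uses all six edges. Such an instance has no good permutation. □

Thus strict universal matrices are easily recognized in polynomial time. The remaining work is to find out what they look like.

We turn to separations, which correspond to splits of a product of two simplices in the sense of Herrmann & Joswig [9]. Bars denote complements. If $(A,B)$ is a separation, then so is $(\bar A,\bar B)$. The cells in $A\times\bar B$ are *outgoing*, and those in $\bar A\times B$ are *incoming*. By (2), no tight set contains cells of both kinds. Every spanning tree contains a cell of at least one kind. Two optimal trees *disagree* on the separation if one has an outgoing cell and the other has an incoming cell. The next statement is immediate from these remarks and Observation 2.1(b).

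**Observation 2.3** *Let $(A,B)$ be a separation.*

*(a) If $a(A)\ge b(B)$, then no optimal solution uses an incoming cell. If $a(A)\le b(B)$, then no optimal solution uses an outgoing cell.*

*(b) For generic $C$, the two optimal trees that contain a wall disagree on $(A,B)$ if and only if the components of the wall span $(A,B)$ and $(\bar A,\bar B)$.*

Two sets are *nested* if one contains the other. Two sets $A,A'$ *cross* if $A\cap A'$, $A\cap\bar A'$, $\bar A\cap A'$ and $\bar A\cap\bar A'$ are all non-empty.

**Lemma 2.4** *Let $(A,B)$ and $(A',B')$ be separations. If $A\cap A'$ and $\bar A\cap\bar A'$ are non-empty, then $B$ and $B'$ are nested. Moreover, $A$ and $A'$ do not cross. The same holds with rows and columns interchanged.*

*Proof.* Take $s\in A\cap A'$ and $s'\in\bar A\cap\bar A'$, and sort the columns $t$ by $c_{s,t}-c_{s',t}$. By (2), both $B$ and $B'$ are initial segments, so they are nested. If $A$ and $A'$ crossed, then $B$ would be nested both with $B'$ and with $\bar B'$. This is impossible for non-empty proper subsets. □

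## 3 The sufficiency result

In this section we justify the recipe in Figure 2.

We identify a cyclic order with the function that gives every ordered triple of distinct elements its orientation $\pm1$. For a triple $I$ and a set $A$, let $\operatorname{maj}_A(I)=1$ if $A$ contains at least two elements of $I$, and $\operatorname{maj}_A(I)=0$ otherwise. Reversing an arc $A$ multiplies the orientation of $I$ by $(-1)^{\operatorname{maj}_A(I)}$. Every arc that does not cross $A$ remains an arc.

For an ordered triple $I$ of rows and an ordered triple $J$ of columns in a strict matrix, let $\sigma(I,J)$ be the sign of the optimal assignments of the submatrix $I\times J$. For a family $\mathcal F$ of separations put

$$\sigma_{\mathcal F}(I,J)\;=\;\sigma(I,J)\prod_{(A,B)\in\mathcal F}(-1)^{(1-\operatorname{maj}_A(I))\,\operatorname{maj}_B(J)}.\tag{3}$$

Then $C$ is a permuted twisted cyclic Monge matrix with family $\mathcal F$ if and only if

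$$\sigma_{\mathcal F}(I,J)=\varepsilon(I)\,\varepsilon'(J)\qquad\text{for all } I,J,\tag{4}$$

where $\varepsilon$ and $\varepsilon'$ are cyclic orders in which all members of $\mathcal F$ consist of arcs.

**Lemma 3.1** *Let $\varepsilon,\varepsilon'$ be cyclic orders of the rows and columns, and let $x$ be a feasible solution whose support $F$ is a forest. Suppose that $\varepsilon(s_1,s_2,s_3)=\varepsilon'(t_1,t_2,t_3)$ for any three disjoint edges $(s_i,t_i)$ of $F$. Then the two circles can be cut so that the Northwest corner rule produces $x$.*

*Proof.* The forest $F$ has a leaf. By symmetry we assume that this is a row $s_0$, with neighbor $t_0$. Order the rows linearly starting from $s_0$, and the columns starting from $t_0$. Let $F'$ consist of the cells of $F$ outside column $t_0$. Applied to triples that contain $(s_0,t_0)$, the hypothesis shows that $F'$ is monotone: if $(s_1,t_1),(s_2,t_2)\in F'$ and $s_1<s_2$, then $t_1\le t_2$.

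We claim that there are no cells $(s,t_0)\in F$ and $(s_1,t_1),(s_2,t_2)\in F'$ with $s_1<s<s_2$. If $t_1<t_2$, these three cells violate the hypothesis. If $t_1=t_2$, we use $n\ge3$ to pick a cell $(s_3,t_3)\in F'$ with $t_3\ne t_1$. Monotonicity excludes $s_3=s$. Hence this cell can replace one of $(s_1,t_1)$ and $(s_2,t_2)$, which leads back to the first case. This proves the claim.

Now list the cells of column $t_0$ whose rows are at most the first row of $F'$, then the cells of $F'$, and then the remaining cells of column $t_0$, each group in increasing order. Read cyclically, this list runs once around the rows and once around the columns. It changes the row in $m$ steps and the column in $n$ steps, but it has at most $m+n-1$ steps. So some step changes both. If we cut the circles there, then $F$ lies in a monotone staircase. □

**Lemma 3.2** *Let $C$ be twisted cyclic Monge. For all $a$ and $b$, the circles obtained in Step 2 of Figure 2 can be cut so that the Northwest corner rule finds an optimal solution.*

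*Proof.* By Lemma 2.4, the members of $\mathcal F$ consist of arcs throughout Step 2. The resulting cyclic orders $\hat\varepsilon,\hat\varepsilon'$ do not depend on the sequence of the reversals.

Take three disjoint edges in the support of an optimal basic solution. Let $I$ and $J$ be their rows and columns in corresponding order, so that $\sigma(I,J)=1$. For $(A,B)\in\mathcal F$ put $p=\operatorname{maj}_A(I)$ and $q=\operatorname{maj}_B(J)$.

If $a(A)\ge b(B)$, then none of the three edges is incoming. Hence $q\le p$, and the factor of $(A,B)$ in (3) is $1$. If $a(A)<b(B)$, then none of them is outgoing. Hence $p\le q$, and the factor is $(-1)^{p+q}$. In both cases this is the factor by which Step 2 changes $\varepsilon(I)\varepsilon'(J)$ on account of $(A,B)$. So (4) gives $\hat\varepsilon(I)\hat\varepsilon'(J)=1$, and Lemma 3.1 applies. □

## 4 The structure result

We now prove the converse. In the lemmas of this section, $C$ is generic and universal. Every optimal tree suggests a cyclic order, and we study how this suggestion changes from one tree to the next. The main point is that a single inconsistency between two neighboring trees spreads to a separation of the whole matrix.

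List the edges of a caterpillar $K$ along a staircase. Consecutive edges share a vertex, and the edges at any vertex are consecutive. Among three disjoint edges, the middle one is the only one that meets the path joining the other two. Hence the order induced on a matching is determined by $K$ up to reversal, and it can be read off in any subtree that contains the matching.

If a matching $M$ of four edges appears in $K$ in the order $e_1,e_2,e_3,e_4$, we define its *diagonal pairing* as

$$\delta_K(M)=\{\{e_1,e_3\},\{e_2,e_4\}\}.$$

**Lemma 4.1** *Let $K,K'$ be the optimal trees that contain a wall with components $P,Q$, and let $M$ be a matching of four edges in the wall.*

*(a) If one component contains at least three edges of $M$, then $\delta_K(M)=\delta_{K'}(M)$.*

*(b) If each component contains two edges of $M$, then $\delta_K(M)$ and $\delta_{K'}(M)$ both pair the edges in $P$ with the edges in $Q$. Whether they are equal does not depend on the choice of such an $M$.*

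*Proof.* In both trees, no edge of $M$ in one component lies between two edges of $M$ in the other component. If $P$ contains all four edges, their order is determined by $P$. If $P$ contains three, then the fourth edge comes first or last, and is paired with the middle one of the three. This proves (a). The first statement in (b) follows in the same way.

Now replace an edge of $M$ by an adjacent edge of the wall that is disjoint from the other three. In the order of $K$ and in that of $K'$, the new edge takes the place of the old one. So the replacement does not affect whether the two pairings are equal. By such replacements we can slide the earlier edge in $P$ back to the first edge of a staircase of $P$, and then slide the later edge back to the earliest edge disjoint from that one. We do the same in $Q$. Every $M$ is thus transformed into the same matching. □

A wall is *twisted* if it contains a matching as in (b) for which the two pairings differ.

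**Lemma 4.2** *Let $P\cup Q$ be a twisted wall, where $P$ spans $(A,B)$. Then $P^*\cup Q^*$ is a twisted wall for all optimal trees $P^*$ of the submatrix $A\times B$ and $Q^*$ of the submatrix $\bar A\times\bar B$. Moreover, $(A,B)$ is a separation.*

*Proof.* First let $P^*\ne P$ share a wall $P_1\cup P_2$ of the submatrix $A\times B$ with $P$. The forest $P_1\cup P_2\cup Q$ is tight, and it defines a polygon by Observation 2.1(c). Every side of this polygon is a wall that has one of $P_1,P_2,Q$ as a component.

Form $M$ from one edge of $P_1$, one edge of $P_2$, and two disjoint edges of $Q$. We follow the diagonal pairing of $M$ once around the polygon. It changes along the side $P\cup Q$, so it must also change along some other side. By Lemma 4.1(a), that side has neither $P_1$ nor $P_2$ as a component. Therefore it is a twisted wall $P'\cup Q$, where $P'\ne P$ is an optimal tree of $A\times B$ containing $P_1\cup P_2$. Observation 2.1(b) gives $P'=P^*$.

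By Observation 2.1(a), repeating this step in both submatrices proves the first statement. Every single cell is tight and so lies in an optimal tree of its submatrix. Hence any cell of $A\times B$ and any cell of $\bar A\times\bar B$ together form a tight set. This is (2). □

In the situation of Lemma 4.2 we call $\{(A,B),(\bar A,\bar B)\}$ a *twist*, and the two separations its *sides*. Each side has at least two rows and two columns. Every wall whose components span the two sides is twisted.

Let $M$ be a tight matching of four edges. A twist *halves* $M$ if each side contains two of its rows and two of its columns. Then $M$ has equally many incoming and outgoing cells, and hence none. So each side contains two edges of $M$. By Lemma 2.4, all twists that halve $M$ divide it into the same two pairs.

**Lemma 4.3** *Let $M$ be a matching of four edges that lies in two optimal trees $K$ and $K'$. Then $\delta_K(M)\ne\delta_{K'}(M)$ if and only if $K$ and $K'$ disagree on an odd number of twists that halve $M$. If some twist halves $M$, then $\delta_K(M)$ pairs edges from different halves.*

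*Proof.* Join $K$ to $K'$ through optimal trees that contain $M$. By Lemmas 4.1 and 4.2 and Observation 2.3(b), the pairing changes in a step exactly if the two trees disagree on a twist that halves $M$. There is at most one such twist per step. Every change is a switch between the two pairings that pair edges from different halves. This proves the first statement.

If some twist halves $M$, extend the two halves to optimal trees of the two sides. By Lemma 4.2 this gives a twisted wall containing $M$. Its two trees pair edges from different halves, and we have just seen that this property passes to all optimal trees containing $M$. □

For the rest of this section, let $\mathcal F$ contain one arbitrarily chosen side of every twist.

**Lemma 4.4** *There are alternating functions $\varepsilon,\varepsilon'$ with values $\pm1$ that satisfy (4).*

*Proof.* We first consider a $4\times4$ submatrix. Let $M$ be its optimal assignment, with edges $e_i=(s_i,t_i)$ for $1\le i\le4$. Let $I_i$ arise from $(s_1,\dots,s_4)$ by deleting $s_i$, and let $J_j$ arise from $(t_1,\dots,t_4)$ by deleting $t_j$. Our goal is to show that the table $\sigma_{\mathcal F}(I_i,J_j)$ has rank one.

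Let $N$ be the optimal assignment of $I_i\times J_j$. We claim that $M\cup N$ is tight; this is akin to the linkage property of Sturmfels & Zelevinsky [14]. Give $s_i$ supply $1$ and $t_j$ demand $1$, and give the other six vertices supply or demand $2$. Any integer solution, together with an extra edge $(s_i,t_j)$, is a 2-regular bipartite multigraph and splits into two perfect matchings. So the solution is the sum of an assignment of the $4\times4$ submatrix and an assignment of $I_i\times J_j$. Therefore the sum of $M$ and $N$ is optimal, which proves the claim.

Let $K_{ij}$ be an optimal tree containing $M\cup N$. The symmetric difference of $M$ and $N$ has no cycle, so it is one alternating path that begins with $e_i$ and ends with $e_j$. Suppose that this path has $h$ edges from $N$. Then $N\cup\{(s_i,t_j)\}$, read as a permutation of the indices, is a cycle of length $h+1$. Consequently

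$$D_{ij}:=(-1)^{i+j}\sigma(I_i,J_j)=(-1)^h .$$

For $i\ne j$, exactly $h-1$ edges of $M$ lie between $e_i$ and $e_j$ in $K_{ij}$. Thus $D_{ij}=1$ if and only if $i=j$ or $\delta_{K_{ij}}(M)$ pairs $e_i$ with $e_j$.

If no twist halves $M$, then all these pairings coincide by Lemma 4.3, and $D$ has rank one.

Suppose next that $k\ge1$ twists halve $M$, say into $\{e_1,e_2\}$ and $\{e_3,e_4\}$. For $i\le2<j$, the matching $N$ joins one of $s_3,s_4$ to one of $t_1,t_2$. For $j\le2<i$, it joins one of $s_1,s_2$ to one of $t_3,t_4$. Hence two trees $K_{ij}$ from the same group agree on all $k$ twists, and two trees from different groups disagree on all of them. Lemma 4.3 now yields

$$D=\begin{pmatrix}E&\lambda E\\ \mu E&E\end{pmatrix},\qquad E=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \lambda,\mu\in\{\pm1\},\qquad\lambda\mu=(-1)^k .$$

The factor in (3) of a halving twist with side $(A,B)\in\mathcal F$ equals $-1$ exactly if $s_i\in A$ and $t_j\notin B$. So it changes the sign of exactly one of $\lambda$ and $\mu$. After all $k$ factors have been applied we have $\lambda\mu=1$, and the table has rank one.

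In either case, the factor of a twist that does not halve $M$ depends only on $i$ or only on $j$. It therefore preserves rank one, and our goal is reached.

Now let $I$ and $I'$ differ in one row. We have shown that $\sigma_{\mathcal F}(I,J)\,\sigma_{\mathcal F}(I',J)$ is unchanged when one column of $J$ is replaced, so it does not depend on $J$. By changing one row at a time, the same holds for arbitrary $I$ and $I'$. This is the desired factorization. □

**Lemma 4.5** *The functions $\varepsilon$ and $\varepsilon'$ are cyclic orders in which all members of $\mathcal F$ consist of arcs.*

*Proof.* We treat $\varepsilon'$; the argument for $\varepsilon$ is symmetric. It suffices to show that $\varepsilon'$ is a cyclic order on any four columns, and that these four never alternate between $B$ and $\bar B$ for a member $(A,B)$ of $\mathcal F$. Indeed, for a fixed column $t_0$ the relation $\varepsilon'(t_0,t,t')=1$ is then a linear order on the other columns, and it induces $\varepsilon'$ on all triples.

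Fix four columns and any row triple $I$. Give each of the three rows supply $4$ and each of the four columns demand $3$. The optimal solution of this instance lies in a caterpillar, so it is a Northwest corner solution. In a suitable numbering its support is therefore the path

$$t_1,\ s_1,\ t_2,\ s_2,\ t_3,\ s_3,\ t_4 .$$

This path contains an increasing assignment of the rows to any three of the columns. So on the four columns $\sigma(I,\cdot)$ is the cyclic order $t_1,t_2,t_3,t_4$ or its reverse.

Suppose that $(A,B)$ is a separation and that $I$ meets both $A$ and $\bar A$. Then the four columns do not alternate between $B$ and $\bar B$. Otherwise every row of the path would have a neighbor in $B$ and a neighbor in $\bar B$, and the path would contain both an incoming and an outgoing cell.

Recall that $\varepsilon'=\pm\sigma_{\mathcal F}(I,\cdot)$ for every $I$. On our four columns the factor of $(A,B)$ in (3) is constant, unless $B$ contains exactly two of them. If there is no such member of $\mathcal F$, we are done. Otherwise all such members divide the four columns into the same two pairs, by Lemma 2.4. Pick one such member $(A,B)$, and choose $I$ to meet both $A$ and $\bar A$. Then both pairs are consecutive in $\sigma(I,\cdot)$. Every non-constant factor in (3) swaps the two columns of one pair. The result is again a cyclic order in which both pairs are consecutive. □

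If $C$ is strict and universal, then $\tilde C$ is generic and universal by Lemma 2.2. The two matrices have the same separations and the same function $\sigma$. So Lemmas 2.2, 3.2, 4.4 and 4.5 combine into our main result.

**Theorem 4.6** *For a strict cost matrix $C$ the following statements are equivalent.*

*(i) Every instance $(C,a,b)$ has a good permutation.*

*(ii) $C$ contains no obstruction.*

*(iii) $C$ is a permuted twisted cyclic Monge matrix.*

*If they hold, then for every instance the recipe in Figure 2 yields a good permutation.* □

## 5 The number of permutations

In this section we show that there are few twists, and that Step 2 of the recipe has few possible outcomes. In the lemmas, $C$ is again generic and universal. We say that $(A,B)$ lies *strictly inside* $(A',B')$ if $A\subsetneq A'$ and $B\subsetneq B'$.

**Lemma 5.1** *There are no three sides $(A_1,B_1)$, $(A_2,B_2)$, $(A_3,B_3)$ of twists such that each lies strictly inside the next.*

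*Proof.* Suppose otherwise. The three sides cut the rows and columns into four consecutive diagonal blocks, each with at least one row and one column. Let $P_0,\dots,P_3$ be optimal trees of these blocks. Choose $e_i\in P_i$ and put $M=\{e_0,\dots,e_3\}$.

Send one unit along every edge of $P_0\cup\dots\cup P_3$. By Observation 2.3(a), this is the optimal solution for the resulting supplies and demands. Now slightly increase the supply of a row of $P_1$ and the demand of a column of $P_2$ by the same amount. By continuity, the optimal solution still uses all the old edges. By Observation 2.3(a), all its flow between different blocks goes from rows of $P_1$ to columns of $P_2$.

Hence some optimal tree $K$ contains $P_0,\dots,P_3$ and joins a row of $P_1$ to a column of $P_2$. Symmetrically, some optimal tree $K'$ contains $P_0,\dots,P_3$ and joins a row of $P_2$ to a column of $P_1$. In both trees $e_1$ and $e_2$ are consecutive in the order of $M$, so neither diagonal pairing contains $\{e_1,e_2\}$.

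The middle twist halves $M$ into $\{e_0,e_1\}$ and $\{e_2,e_3\}$, and the trees $K,K'$ disagree on it. Any twist on which they disagree has each $P_i$ entirely within one side. If such a twist halves $M$, it must therefore be the middle twist. By Lemma 4.3, $\delta_K(M)$ and $\delta_{K'}(M)$ are the two different pairings of $\{e_0,e_1\}$ with $\{e_2,e_3\}$. One of these contains $\{e_1,e_2\}$, a contradiction. □

A side is *minimal* if no side of a twist lies strictly inside it. By Lemma 5.1, every twist has a minimal side. From now on $\mathcal F$ consists of one minimal side of every twist. The *pattern* of $(a,b)$ is the set of all $(A,B)\in\mathcal F$ with $a(A)<b(B)$.

**Lemma 5.2** *We have $|\mathcal F|\le2(m+n-6)$, and there are at most $(|\mathcal F|+1)^2$ patterns.*

*Proof.* An $m$-element set has at most $m-3$ pairwise non-crossing bipartitions with both parts of size at least two, as these correspond to inner edges of a tree with $m$ leaves and no vertex of degree two. So at most $2(m-3)$ row sets and at most $2(n-3)$ column sets occur in $\mathcal F$.

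By Lemma 2.4, the column sets that occur together with a given row set $A$ form a chain. Charge $(A,B)\in\mathcal F$ to $A$ if $B$ is the smallest set in this chain, and to $B$ otherwise. No row set is charged twice. Suppose that two members $(A,B)$ and $(A',B)$ are charged to $B$. By Lemma 2.4 we may assume $A\subsetneq A'$. Some $(A,B_0)\in\mathcal F$ has $B_0\subsetneq B$, and it lies strictly inside $(A',B)$. This contradicts minimality and proves the first bound.

A subfamily of $\mathcal F$ is *shattered* if each of its subsets is its intersection with some pattern. Pajor's form of the Sauer–Shelah lemma [13] states that a family of subsets of a finite set has at most as many members as it has shattered sets. So we count the shattered subfamilies.

Consider a shattered pair. By Lemma 2.4, its two twists have sides $(A,B)$ and $(A',B')$ with $A\subseteq A'$ and with $B,B'$ nested. Suppose that the first side does not lie strictly inside the second. Then the difference of $a(A)-b(B)$ and $a(A')-b(B')$ has the same non-zero sign for all positive $a,b$. This rules out one of the four required intersections. Hence $(A,B)$ lies strictly inside $(A',B')$. By minimality, the two members of $\mathcal F$ are $(A,B)$ and $(\bar A',\bar B')$, and these are disjoint.

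A shattered triple thus consists of pairwise disjoint separations $(A_i,B_i)$ with $1\le i\le3$. Choose $s_i\in A_i$ and $t_i\in B_i$. A column $t_0$ outside $B_1\cup B_2\cup B_3$ would complete an obstruction, by (2). So the sets $B_i$ partition the columns, and symmetrically the sets $A_i$ partition the rows. Hence every pair lies in at most one shattered triple, and no four members are shattered. With $k=|\mathcal F|$, there are at most $1+k+\frac43\binom k2\le(k+1)^2$ shattered subfamilies. □

Each pattern determines two circles, and these can be cut in $mn$ ways. Applying the lemmas to $\tilde C$ gives the following.

**Theorem 5.3** *Every strict universal matrix is a permuted twisted cyclic Monge matrix with a family of at most $2(m+n-6)$ separations. There is a fixed list of at most $4mn(m+n)^2$ pairs of row and column permutations that contains a good permutation for every choice of supplies and demands.* □

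## 6 The algorithm

It remains to find the cuts in Step 3 quickly. Let $C$ be strict and universal, and scale all instances to total supply $1$. Fix a pattern. The pairs $(a,b)$ with this pattern form a convex set $\Omega$. Number the rows and the columns along the circles that Step 2 produces for this pattern, with indices taken modulo $m$ and $n$.

Let $\alpha_i=a_1+\dots+a_i$ and $\beta_j=b_1+\dots+b_j$, extended to all integers by $\alpha_{i+m}=\alpha_i+1$ and $\beta_{j+n}=\beta_j+1$. For an angle $\theta$, let row $i$ occupy the arc $[\alpha_{i-1}+\theta,\alpha_i+\theta]$ of $\mathbb R/\mathbb Z$, and let column $j$ occupy the arc $[\beta_{j-1},\beta_j]$. The lengths of the overlaps form a feasible solution $x(\theta)$.

The cost $f(\theta)$ of $x(\theta)$ under $C$ is piecewise linear, with *breakpoints* $\theta=\beta_j-\alpha_i$. At such a breakpoint, $x(\theta)$ is the Northwest corner solution that starts in row $i+1$ and column $j+1$. Elsewhere the slope is

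$$f'(\theta)=\sum_{i=1}^m\bigl(c_{i,j(i)}-c_{i+1,j(i)}\bigr),\tag{5}$$

where column $j(i)$ contains the point $\alpha_i+\theta$. When this point passes $\beta_j$, the slope grows by

$$d_{i,j}=c_{i,j+1}+c_{i+1,j}-c_{i,j}-c_{i+1,j+1}\ne0 .$$

Since $\sum_{j=1}^n d_{i,j}=0$, every $i$ has a negative $d_{i,j}$, so we cannot rely on convexity around the whole circle. In [7], convexity comes from a given Monge cost on the real line. Here we have to construct an interval of convexity from the matrix.

Call $\theta$ *optimal* if $x(\theta)$ is the unique optimal solution for $\tilde C$. Optimal angles exist by Lemma 3.2, and they minimize $f$.

**Lemma 6.1** *For every $(a,b)\in\Omega$, the optimal angles form a connected subset of $\mathbb R/\mathbb Z$. If $\beta_j-\alpha_i$ is optimal, then $d_{i,j}>0$.*

*Proof.* At the angle $\beta_j-\alpha_i$ the cells $(i,j)$ and $(i+1,j+1)$ both carry flow. This gives the second statement.

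Let $x$ be the optimal solution. Suppose first that all rows other than some row $s$ ship only to one column $t$. This property determines $x$. It holds for $x(\theta)$ exactly if the complement of the arc of $s$ lies within the arc of $t$, and these angles form an arc.

Otherwise, at an optimal angle the complement of the arc of any row $s$ overlaps at least two columns. So $s$ overlaps each column in at most one piece. We claim that $x$ determines the first column that $s$ overlaps. This is clear if $s$ misses some column. If $s$ overlaps all columns, then the other rows use exactly two columns $j,j+1$, and since $n\ge3$ the arc of $s$ must start in column $j+1$. Thus $x$ determines the sequence and the lengths of all overlaps around the circle, and the optimal angle is unique. □

**Lemma 6.2** *There are integers $\ell_i<r_i\le \ell_i+n$ for $1\le i\le m$, depending only on the pattern, with the following properties. We have $d_{i,j}>0$ for $\ell_i<j<r_i$, and every $(a,b)\in\Omega$ has an optimal angle $\theta\in\mathbb R$ with*

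$$\beta_{\ell_i}<\alpha_i+\theta<\beta_{r_i}\qquad\text{for } i=1,\dots,m.\tag{6}$$

*Proof.* Choose one point of $\Omega$ and an optimal angle $\theta$ for it. Among the integers $j$ with $d_{i,j}<0$, let $\ell_i$ and $r_i$ be the two consecutive ones for which (6) holds. They exist by Lemma 6.1. By the same lemma, no optimal angle at any point of $\Omega$ attains equality in one of the inequalities (6).

Let $\Omega_0\ne\emptyset$ be the set of points of $\Omega$ that have an optimal angle satisfying (6). Such angles are bounded, and limits of optimal angles are optimal. Since equality cannot occur, $\Omega_0$ is closed in $\Omega$.

At a point of $\Omega_0$, the connectedness in Lemma 6.1 shows that *every* optimal angle has a representative modulo $1$ that satisfies (6). Take any sequence in $\Omega$ that converges to this point, together with optimal angles. Along a subsequence, these angles converge modulo $1$ to an optimal angle of the limit point. As the inequalities (6) are strict, the subsequence eventually lies in $\Omega_0$. Hence $\Omega_0$ is also open in $\Omega$. Since $\Omega$ is convex, $\Omega_0=\Omega$. □

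**Theorem 6.3** *A strict universal matrix $C$ with rational entries can be preprocessed in polynomial time, so that for any supplies and demands a good permutation and an optimal solution are found with $O((m+n)\log(m+n))$ arithmetic operations and comparisons.*

*Proof.* The preprocessing works with $\tilde C$. If $(A,B)$ is a separation, then $B$ is an initial segment of the columns sorted by the difference of two rows, and symmetrically for $A$. So all separations can be listed in polynomial time. By Lemma 4.2, inspecting a single wall decides whether a separation is a side of a twist. This gives $\mathcal F$, and (4) gives the two circles.

Next we build a decision tree for the patterns. We add the members of $\mathcal F$ one by one, and discard impossible branches by linear programming. By Lemma 5.2 the tree has polynomial size. For every pattern we store its two circles and the integers $\ell_i,r_i$. The latter are computed from one point with that pattern, by trying all $mn$ breakpoints.

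Now let $a$ and $b$ be given. The members of $\mathcal F$ consist of arcs, so prefix sums and the decision tree identify the pattern with $O(m+n)$ operations. The weak form of (6) defines a closed interval of length at most $1$, whose endpoints are breakpoints. By Lemma 6.2, this interval contains an optimal angle and $f$ is convex on it.

We shrink the interval by the weighted median technique for searching in $X+Y$; see Johnson & Mizoguchi [11]. For each $i$, the indices $j$ with $\beta_j-\alpha_i$ in the interior of the current interval form a range. Two merges of sorted lists find all these ranges. Take the middle breakpoint of every non-empty range, weight it by the size of the range, and let $\theta$ be the weighted median. One more merge evaluates (5) just to the right of $\theta$. If this slope is negative, then $\theta$ becomes the new left endpoint, and otherwise the new right endpoint.

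Every round takes $O(m+n)$ operations and removes at least a quarter of the remaining pairs $(i,j)$, of which there are initially at most $mn$. After $O(\log(m+n))$ rounds $f$ is linear on the interval. The cheaper endpoint is then a breakpoint that minimizes $f$, and it tells us where to cut. □

## 7 Ties and higher dimensions

This section marks two boundaries of the theory. The first concerns strictness: without it, obstructions no longer account for all failures.

**Example 7.1** *Let the rows be $-3,\dots,3$, with supplies $10,20,10,23,10,20,10$. Let the columns be the intervals*

$$[-3,0],\quad[-2,0],\quad[-1,0],\quad[-2,2],\quad[0,1],\quad[0,2],\quad[0,3],$$

*with demands $11,10,20,21,20,10,11$. The cost is $0$ if the row lies in the interval, and $1$ otherwise. This matrix has no obstruction, but the instance has no good permutation.*

*Proof.* In a 0-1 matrix, (1) forces column $t_0$ to be constant on the three rows, and then $c_{s_i,t_i}=0$ and $c_{s_j,t_i}=1$ for $i\ne j$. So an obstruction of either kind gives three rows with pairwise incomparable sets of zeros. But among any three rows, two lie weakly on the same side of $0$, and their sets of zeros are nested.

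Consider the paths

$$P=(-1,[-1,0],0,[0,1],1),\qquad Q=([-2,0],-2,[-2,2],2,[0,2]),$$

and the single edges $R^-=(-3,[-3,0])$ and $R^+=(3,[0,3])$. Send ten units along each of these ten edges, and one unit from row $0$ to each of $[-3,0]$, $[-2,2]$ and $[0,3]$. This solution has cost $0$.

In every solution of cost $0$, the rows $\pm3$ ship only within $R^\pm$, and exactly three units leave the rows of $P$ for other columns. It follows that all ten edges are used. The part $P$ has surplus $3$ and each other part has deficit $1$, so the support is connected.

Suppose that the support is a caterpillar. Then it links the four parts in a line, and the flow on the links is directed away from $P$. The parts $R^\pm$ cannot pass flow on, so by symmetry the order is $R^-,P,Q,R^+$. No vertex may become the center of a $T_7$. Hence no link leaves row $0$, the link to $R^-$ leaves row $-1$, and the link to $Q$ leaves row $1$ and enters $[0,2]$. The link to $R^+$ must leave row $2$, which makes that row the center of a $T_7$. □

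The second boundary is the dimension. In the axial $d$-dimensional transportation problem, the costs form an array with at least two indices per dimension, and positive one-dimensional marginals are prescribed. The Northwest corner rule ships as much as possible in the first remaining cell, and deletes the exhausted indices. Bein, Brucker, Park & Pathak [3] proved that it is optimal for all marginals if and only if the array is a *Monge array*, which means that all its two-dimensional slices are Monge matrices.

**Theorem 7.2** *Let $d\ge3$, and consider a cost array in which distinct pairs of cells have distinct cost sums. Then every choice of marginals admits a good permutation of the indices if and only if the array is a permuted Monge array.*

*Proof.* Sufficiency follows from [3]. For necessity, note that the property passes to subarrays, by letting the other marginals tend to zero.

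Take a $2\times\dots\times2$ subarray. Label it by $\{0,1\}^d$ so that $(0,\dots,0)$ and $(1,\dots,1)$ form the cheapest antipodal pair. If all marginals equal $1/2$, then the Northwest corner solutions are supported on the antipodal pairs. So for all nearby marginals, the solution that runs from $(0,\dots,0)$ to $(1,\dots,1)$ is the cheapest Northwest corner solution, and hence is optimal. By varying these marginals we can make its support any maximal chain. In particular, it can contain the bottom and the top of any given square face. Therefore all square faces satisfy the Monge inequality strictly.

For ordered pairs $p,q$ of distinct indices in two different dimensions, let $\chi(p,q)=1$ if the square $p\times q$ satisfies the Monge inequality, and $\chi(p,q)=-1$ otherwise. By the previous paragraph, this does not depend on the other coordinates, and

$$\chi(p,q)\,\chi(q,r)\,\chi(p,r)=1\tag{7}$$

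for pairs in three different dimensions.

Fix pairs $p_0$ in dimension $1$ and $q_0$ in dimension $2$ with $\chi(p_0,q_0)=1$. By sorting cost differences, order every dimension except the first so that all increasing pairs $q$ satisfy $\chi(p_0,q)=1$. Order the first dimension so that all increasing pairs $p$ satisfy $\chi(p,q_0)=1$.

Now apply (7) to increasing pairs. With $p_0$ as the third pair, it gives $\chi=1$ between any two dimensions other than the first. With $q_0$, it then gives $\chi=1$ between the first dimension and every dimension beyond the second. With a pair from dimension $3$, it finally gives $\chi=1$ between the first two dimensions. So the reordered array is a Monge array. □

## 8 Conclusions

We determined the strict cost matrices for which the Northwest corner rule can always be made optimal by permuting the instance. Compared with Hoffman's setting, the freedom to adapt the permutation to the supplies and demands adds exactly two features: the line may close up into a circle, and the circle may be twisted at linearly many separations. After preprocessing, the whole class is solvable with a near-linear number of operations in $m+n$.

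Two questions remain open. First, what is the complexity of UNIVERSAL MATRIX for matrices that are not strict? Example 7.1 shows that further forbidden submatrices appear already for 0-1 costs, and we do not know whether finitely many suffice. Second, can the running time in Theorem 6.3 be achieved without preprocessing, given only the promise that the matrix is strict and universal?
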